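# A Sample Size Barrier for Tensor Regression with Internal Variation Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Internal variation (IV) regularization is intended for imaging studies with far fewer subjects than parameters. We determine the sample size below which the IV criterion, minimized without constraints on the factors, can fit any response at no cost. Consider tensors of side $p$, fixed order $D\ge3$, and fixed working CP rank $R\ge2$. We show that the penalty can be driven to zero while all but two of the $RD$ factor vectors remain free. If $n\le (RD-2)p-C\log^2p$, then for almost every design, every response vector, and every tuning parameter, the infimum of the criterion equals the loss of the saturated model. The logistic estimator then does not exist, whatever the true coefficient. For a fixed number of scalar covariates, this saturation threshold is sharp up to the $\log^2p$ term. For normal responses with no image effect, we also bound the prediction error from below at larger sample sizes. Finally, at the dimensions of the sinusitis study of Bai, Li and Sui, the logistic criterion has no minimizer for almost every set of images, at any rank.

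*Key words and phrases:* Border rank, CP decomposition, internal variation, lower bound, separation, tensor regression.

## 1. Introduction

A medical image may contain millions of voxels, while a clinical study often has a few hundred subjects. Tensor regression narrows this gap by giving the coefficient array a low CP rank (Zhou et al., 2013). For an array of order $D$ and side $p$, a rank-$R$ model has $RD$ factor vectors and about $RDp$ parameters. This number can still exceed the sample size, so further regularization is needed.

Feng et al. (2021) introduced the internal variation (IV) for this purpose. It multiplies the total variations of the factors within each component and sums over components. Bai et al. (in press) extended the method to generalized linear models. Their Theorem 3 gives an error bound that depends on the dimension only through its logarithm, which suggests that a sample size of much smaller order than $p$ can suffice. The theorem assumes their Condition C5, which confines the factors to a compact set on which every total variation is bounded away from zero. Their estimation criterion has no such constraint. It is natural to ask how far the theory can be extended without it.

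Several known obstructions bear on this question. Unpenalized logistic regression has no solution when the data are separated (Albert and Anderson, 1984). Separation thresholds for linear models are known for random labels (Cover, 1965) and for Gaussian designs (Candès and Sur, 2020). Optimization over tensors of bounded rank can be ill posed (de Silva and Lim, 2008), and Zhou et al. (2021) study penalties that prevent this in regression. Ortelli and van de Geer (2021) note that the closely related Vitali variation ignores lower-dimensional margins, and they penalize those separately. These results do not determine how much of a rank-$R$ model escapes the IV penalty, or how many observations that part can fit.

In this paper, we answer both questions. First, we construct tensors with $RD-2$ free vectors that are limits of rank-$R$ decompositions whose IV tends to zero. Decompositions with IV exactly zero have at most $RD-R$ free vectors. Second, we characterize the exact sample size up to which such limits fit every response on almost every design. Third, we show that this sample size is $(RD-2)p+O(\log^2p)$ for fixed $D\ge3$, fixed $R\ge2$, and a fixed number of covariates. The corresponding number without any penalty is at most $RDp+O(1)$. In this sense IV saves at most about $2p$ observations, whatever the rank and order.

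Our construction adapts a border rank decomposition of Strassen (1987). Turning its parameter count into a statement about almost every design requires real solutions of multilinear equations, for which counting is not enough. This difficulty goes back to Hopf (1941) and also arises in low-rank matrix recovery (Xu, 2018; Wang and Xu, 2019). We follow the Euler class method that Astey (1980) and Davis (1984) used for bilinear problems, and we prove the auxiliary lemma that we need in full.

Section 2 describes the model and the construction. Section 3 states the theorems, and Section 4 applies them to the dimensions of the sinusitis study. Section 5 discusses their scope. The proofs are in Section 6.

## 2. Methodology

### 2.1 Notation and Operations

We work in $\mathbb R^{p_1\times\cdots\times p_D}$ with $D\ge3$, and order the modes so that $2\le p_1\le\cdots\le p_D$. The symbol $\circ$ denotes the outer product, and $\mathbf 1$ is a vector of ones. For a vector $\boldsymbol a$, let $\|\boldsymbol a\|_{\rm TV}=\sum_i|a_{i+1}-a_i|$.

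Let $\nabla_d$ take first differences along mode $d$, and put $\nabla=\nabla_1\cdots\nabla_D$. Let $\Pi$ be the orthogonal projection that centers a tensor along every mode. The operators $\nabla$ and $\Pi$ have the same kernel. A linear map is *nonsingular* on a cone if it vanishes at no nonzero point of that cone.

### 2.2 Model framework

We observe responses $y_i$, covariates $\boldsymbol z_i\in\mathbb R^q$, and images $\mathcal X_i$, for $i=1,\dots,n$. We identify the design with the linear map

$$T(\boldsymbol\kappa,\mathcal A)=\big(\boldsymbol z_i^{T}\boldsymbol\kappa+\langle\mathcal X_i,\mathcal A\rangle\big)_{i=1}^n .$$

"Almost every design" refers to Lebesgue measure. Such a statement holds with probability one whenever the design has a joint density, with no assumption on independence or moments.

Let $L(\boldsymbol\eta)$ be the negative log-likelihood at the linear predictor $\boldsymbol\eta\in\mathbb R^n$. We assume only that $L$ is continuous and bounded below, as in normal, logistic, and Poisson regression. Its infimum $L_{\rm sat}$ is the loss of the saturated model. For a decomposition $\mathcal A=\sum_{r=1}^R\boldsymbol a_1^r\circ\cdots\circ\boldsymbol a_D^r$, criterion (3.1) of Bai et al. is

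$$Q_\lambda=L\{T(\boldsymbol\kappa,\mathcal A)\}+\lambda\,{\rm IV},\qquad {\rm IV}=\sum_{r=1}^R\prod_{d=1}^D\|\boldsymbol a_d^r\|_{\rm TV}.\tag{2.1}$$

It is minimized over $\boldsymbol\kappa$ and the factors. The usual identifiability normalization retains a dense set of decompositions, up to scaling and permutation, so it does not change the infimum. A *minimizing sequence* is one along which $Q_\lambda$ tends to its infimum. Statements about such sequences include minimizers when they exist. By the triangle inequality,

$$\|{\rm vec}(\nabla\mathcal A)\|_1\le{\rm IV}.\tag{2.2}$$

### 2.3 The null cone of IV regularization

Define the *null cone* $\mathcal K$ as the set of limits of rank-$R$ decompositions whose IV tends to zero. It is closed and invariant under multiplication by real scalars. It contains the tensors

$$\sum_{r=1}^R\mathbf 1\circ\boldsymbol a_2^r\circ\cdots\circ\boldsymbol a_D^r,\tag{2.3}$$

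which give up one vector in each component.

For $R\ge2$, the components can instead share two constant vectors. Let $\boldsymbol b_1$ and $\boldsymbol b_2$ be constant unit vectors. Take arbitrary vectors $\boldsymbol b_3,\dots,\boldsymbol b_{D-1}$, $\boldsymbol c_0,\dots,\boldsymbol c_{R-1}$, and $\boldsymbol a_d^r$ for $d<D$ and $r<R$. Put

$$\mathcal B=\boldsymbol b_1\circ\cdots\circ\boldsymbol b_{D-1}\circ\boldsymbol c_0+\sum_{r=1}^{R-1}\sum_{d=1}^{D-1}\boldsymbol b_1\circ\cdots\circ\boldsymbol a_d^r\circ\cdots\circ\boldsymbol b_{D-1}\circ\boldsymbol c_r,\tag{2.4}$$

where $\boldsymbol a_d^r$ replaces $\boldsymbol b_d$. As $t\to0$, this is the limit of the rank-$R$ decomposition

$$\frac1t\sum_{r=1}^{R-1}(\boldsymbol b_1+t\boldsymbol a_1^r)\circ\cdots\circ(\boldsymbol b_{D-1}+t\boldsymbol a_{D-1}^r)\circ\boldsymbol c_r+\boldsymbol b_1\circ\cdots\circ\boldsymbol b_{D-1}\circ\Big(\boldsymbol c_0-\frac1t\sum_{r=1}^{R-1}\boldsymbol c_r\Big).$$

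The last component has zero IV. Every other component has weight $1/t$ and two factors with total variation $O(t)$. Thus ${\rm IV}=O(t)$ and $\mathcal B\in\mathcal K$. For $D=3$, this is essentially Strassen's decomposition with its two distinguished vectors chosen to be constant.

As a small example, take $D=R=3$. Every array of the form

$$\mathcal B_{ijk}=(a_i+b_j)c_k+(a'_i+b'_j)c'_k+c''_k$$

can be approached at vanishing cost, however rough its seven vectors are. The full model has nine vectors.

Our results are expressed through two numbers:

$$\gamma=\min\{m:\text{ some linear map into }\mathbb R^m\text{ is nonsingular on }\mathcal K\},$$

$$M=R\sum_{d=1}^Dp_d-\min(Rp_1,\;p_1+p_2).$$

The number $M$ counts the free coordinates in the larger of the families (2.3) and (2.4). For a cube of side $p$, it equals $(RD-2)p$ if $R\ge2$, and $(D-1)p$ if $R=1$.

## 3. Theoretical Properties

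Call a design *saturating* if $T(\mathbb R^q\times\mathcal K)=\mathbb R^n$. We first find the exact range of sample sizes in which almost every design is saturating (Theorem 1). We then evaluate the endpoint of this range (Theorem 2), and give a lower bound that continues beyond it (Theorem 3).

**Theorem 1.** *(a) If $n\le q+\gamma$, almost every design is saturating. On a saturating design, the following hold for every response vector and every $\lambda>0$.*

1. *The infimum of $Q_\lambda$ equals $L_{\rm sat}$. In logistic regression, it is not attained.*
2. *Every minimizing sequence satisfies, for every tensor $\mathcal A_0$,*
$$\liminf_{j\to\infty}\|\mathcal A^{(j)}-\mathcal A_0\|_F\ge\|\Pi\mathcal A_0\|_F .$$

*(b) If $n>q+\gamma$, then for every $\boldsymbol y\in\{0,1\}^n$ there is a nonempty open set of nonsaturating designs. On these designs, for every $\lambda>0$, the pair $(\boldsymbol\kappa,\mathcal A)$ is bounded on each sublevel set of the logistic criterion.*

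The exceptional set in part (a) does not depend on the responses or on $\lambda$, so the result covers data-driven tuning. If $\mathcal A_0$ is constant on a box with sides $\ell_d$ and zero elsewhere, then

$$\|\Pi\mathcal A_0\|_F^2=\|\mathcal A_0\|_F^2\prod_{d=1}^D(1-\ell_d/p_d).$$

For a small active region, minimizing (2.1) is therefore essentially no better than reporting zero. Part (b) shows that the range in part (a) cannot be extended by even one observation. Particular designs may still be separated at larger sample sizes.

**Theorem 2.** *Fix $D\ge3$ and $R\ge1$.*

*(a) No design is saturating if $n>q+M+R^D$. In particular, $\gamma\le M+R^D$.*

*(b) There is a constant $C=C(R,D)$ such that, if $p_1\ge C\log^2p_D$, then*
$$\gamma\ge M-C\log^2p_D .$$

*Hence, for cubes of side $p$ and $R\ge2$, we have $\gamma=(RD-2)p+O(\log^2p)$.*

Theorems 1 and 2 describe a transition of width $O(\log^2p)$. Below it almost every design is saturating, and above it none is. Its location does not depend on the tuning parameter, the true coefficient, or the design density.

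This limits how far Theorem 3 of Bai et al. can be extended. Independent uniform voxels on $[-1,1]$ satisfy their design conditions C4 and C6. Take $n=p$, with a single small box as the true coefficient. Then $\log(p^D)/n\to0$, yet for large $p$ the logistic criterion almost surely has no minimizer. Thus Condition C5 cannot be dropped, or treated as an assumption on the true coefficient alone. Our results do not concern the estimator that enforces C5 as a constraint.

The null cone continues to absorb noise at larger sample sizes. We quantify this when the image has no effect.

**Theorem 3.** *Let $\boldsymbol y=\boldsymbol\eta_0+\sigma\boldsymbol\varepsilon$, where $\boldsymbol\eta_0=T(\boldsymbol\kappa_0,0)$ and $\boldsymbol\varepsilon\sim N(\boldsymbol 0,\boldsymbol I_n)$, and use the normal likelihood. Suppose that $m=\min(n,q+\gamma)\ge2$. For almost every design and every $t>0$, with probability at least $1-e^{-t^2/2}$,*

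$$\liminf_{j\to\infty}\|T(\boldsymbol\kappa^{(j)},\mathcal A^{(j)})-\boldsymbol\eta_0\|_2\ge\sigma\big(\sqrt{m-2}-t\big)$$

*simultaneously for all $\lambda\ge0$ and all minimizing sequences.*

For cubes, fixed $D$ and $R\ge2$, and $n,p\to\infty$, the mean squared in-sample error is therefore at least

$$\{1-o_P(1)\}\,\sigma^2\min\{1,(RD-2)p/n\}.$$

A norm penalty would return the zero tensor once $\lambda$ is large enough. With IV, increasing $\lambda$ cannot remove this error.

## 4. The CRS Application

The chronic sinusitis (CRS) analysis of Bai et al. uses logistic regression with 479 images of size $100\times256\times256$. The constant in Theorem 2 is not numerical, but a classical result settles this case.

**Corollary 1.** *Let $n\le495$. For almost every set of $n$ images of size $100\times256\times256$, the logistic criterion (2.1) has infimum zero and no minimizer. This holds for all covariates, all labels, all ranks $R\ge1$, and all $\lambda>0$.*

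*Proof.* The null cone for $R=1$ is contained in the null cone for every rank. By Theorem 1 with $q=0$, it suffices to prove $\gamma\ge495$ for $R=1$. If $\gamma\le494$, restricting to the tensors $\mathbf 1\circ\boldsymbol b\circ\boldsymbol c$ gives a bilinear map $\mathbb R^{256}\times\mathbb R^{256}\to\mathbb R^{494}$ that vanishes only if one argument does. Such a map yields an immersion of $\mathbb{RP}^{255}$ in $\mathbb R^{493}$ (Ginsburg, 1963).

James (1963) proved that if $s=2^e-1$ and $e$ is a positive multiple of four, then $\mathbb{RP}^s$ does not immerse in $\mathbb R^{2s-2e-1}$. Taking $e=8$ gives a contradiction. ∎

The corollary covers the size of the full sample and that of the training sample of 400. We have not examined the CRS images, and digitized data could lie in the exceptional set. Outside that set, a finite output of block relaxation is not a global minimizer of (2.1). This does not dispute its reported test accuracy.

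## 5. Discussion

The product form of IV lets two small total variations outweigh one diverging coefficient. As a result, only two factor vectors are given up, and the saturation threshold stays close to the parameter count of the unpenalized model. Replacing the total variation of each factor by a norm reduces $\mathcal K$ to $\{0\}$ and removes this obstruction.

Our results concern global minimization and do not rule out good behavior of local solutions or early stopping. Theorem 2 treats $R$ and $D$ as fixed, and its constant is too large to be informative for small arrays. The threshold for growing rank remains to be determined.

## 6. Supplementary Material

Throughout, $\mathcal C=\mathbb R^q\times\mathcal K$.

### S.1 Proof of Theorem 1

**Lemma 1.** *(i) A linear map into $\mathbb R^m$ that is nonsingular on $\mathcal C$ exists if and only if $m\ge q+\gamma$. (ii) For every $n$, almost every design is saturating or nonsingular on $\mathcal C$.*

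*Proof.* (i) If $\Gamma$ is nonsingular on $\mathcal K$, then $(\boldsymbol\kappa,\mathcal A)\mapsto(\boldsymbol\kappa,\Gamma\mathcal A)$ is nonsingular on $\mathcal C$. Conversely, a map that is nonsingular on $\mathcal C$ is injective on $\mathbb R^q\times\{0\}$. Taking the quotient by the image of this subspace gives a map into $\mathbb R^{m-q}$ that is nonsingular on $\mathcal K$.

(ii) By the Tarski–Seidenberg theorem, $\mathcal C\setminus\{0\}$ is semialgebraic. It is therefore a finite union of smooth manifolds (Bochnak et al., 1998). For each such manifold $\Sigma$, the map $(\omega,T)\mapsto T\omega$ with $\omega\in\Sigma$ is a submersion, because $\omega\ne0$. By parametric transversality, zero is a regular value of every $T|_\Sigma$ for almost every $T$. If such a $T$ vanishes somewhere on $\mathcal C\setminus\{0\}$, then $T(\mathcal C)$ contains a neighborhood of zero. Being a cone, it equals $\mathbb R^n$. ∎

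For part (a), let $n\le q+\gamma$. By Lemma 1(ii), we may assume that $T$ is nonsingular on $\mathcal C$. Given $\boldsymbol\eta\ne0$, compose $T$ with the projection onto $\boldsymbol\eta^\perp$. By Lemma 1(i), the composition vanishes at some nonzero $\omega\in\mathcal C$. Then $T\omega$ is a nonzero multiple of $\boldsymbol\eta$, so $T$ is saturating.

On a saturating design, every $\boldsymbol\eta$ is a limit of predictors whose IV tends to zero. Continuity of $L$ gives $\inf Q_\lambda=L_{\rm sat}$. The logistic loss is positive and has infimum zero, so no minimizer exists in that case. Along any minimizing sequence, ${\rm IV}\to0$. By (2.2), $\Pi\mathcal A^{(j)}\to0$, and

$$\|\mathcal A^{(j)}-\mathcal A_0\|_F\ge\|\Pi\mathcal A^{(j)}-\Pi\mathcal A_0\|_F\to\|\Pi\mathcal A_0\|_F .$$

For part (b), put $m=q+\gamma$ and choose linear forms $w_1,\dots,w_m$ with no common zero on $\mathcal C\setminus\{0\}$. Set $w_{m+1}=-\sum_{i\le m}w_i$, and $w_i=0$ for $i>m+1$. The design with rows $(2y_i-1)w_i$ satisfies

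$$\min_i(2y_i-1)(T\omega)_i<0\quad\text{for every unit }\omega\in\mathcal C.\tag{S.1}$$

By compactness, (S.1) holds on an open set of designs. None of them is saturating, since $2\boldsymbol y-\mathbf 1\notin T(\mathcal C)$.

Suppose that $Q_\lambda$ stays bounded while $\omega_j=(\boldsymbol\kappa^{(j)},\mathcal A^{(j)})$ diverges in norm. The IV is bounded, so a subsequence of $\omega_j/\|\omega_j\|$ converges to a unit vector of $\mathcal C$. By (S.1), some margin tends to $-\infty$ along this subsequence. The loss then diverges, a contradiction. ∎

### S.2 Proof of Theorem 2

For part (a), let $\mathcal A\in\mathcal K$, and let $U_d$ be the span of its mode-$d$ fibers. Matrix rank is lower semicontinuous, so $\dim U_d\le R$. Also $\mathcal A\in U_1\otimes\cdots\otimes U_D$, and $\nabla\mathcal A=0$ by (2.2).

If $\mathbf 1\notin U_d$, differencing is injective on $U_d$. Hence, if at most one of the spaces contains $\mathbf 1$, then $\nabla_d\mathcal A=0$ for some single mode $d$. So either some $U_d$ lies in the span of $\mathbf 1$, or at least two of the spaces contain $\mathbf 1$.

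Represent $\mathcal A$ by $R$ spanning vectors for each mode and a core with $R^D$ entries. In the first case, all $R$ vectors of one mode can be fixed. In the second, one vector in each of two modes can be fixed. Thus $\mathcal K$ is covered by finitely many polynomial images of $\mathbb R^{M+R^D}$. If $n>q+M+R^D$, the set $T(\mathcal C)$ has measure zero. Theorem 1(a) now gives $\gamma\le M+R^D$.

Part (b) uses the following Borsuk–Ulam type lemma, which is proved in Section S.4.

**Lemma 2.** *Let $1\le k<J$, and let $S_{k+1},\dots,S_J$ be sets with union $\{1,\dots,k\}$. Define*

$$\mathbb X=\Big\{v\in\prod_{l=1}^J\mathbb C^{m_l}:\ \|v_1\|=\cdots=\|v_k\|=1,\ \sum_{l>k}\|v_l\|^2=1\Big\},\qquad P=\sum_{l=1}^Jm_l .$$

*Let $(\epsilon_0,\dots,\epsilon_k)\in G=\{\pm1\}^{k+1}$ multiply $v_l$ by $\epsilon_l$ if $l\le k$, and by $\epsilon_0\prod_{i\in S_l}\epsilon_i$ if $l>k$. Let $F:\mathbb X\to\mathbb C^N$ be continuous with $F(\epsilon v)=\epsilon_0F(v)$. Let $\phi_1,\dots,\phi_b:\mathbb X\to\mathbb R$ be continuous, each transforming by a nontrivial character of $G$.*

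*There is a constant $C=C(k,J,b)$ such that $F,\phi_1,\dots,\phi_b$ have a common zero whenever $\min_lm_l\ge C\log^2P$ and $N\le P-C\log^2P$.*

Let $\Gamma$ be a linear map into $\mathbb R^\gamma$ that is nonsingular on $\mathcal K$. Regard its values as lying in $\mathbb C^N$ with $N=\lceil\gamma/2\rceil$. Restrict each free vector in (2.4) to a subspace of even dimension, losing at most one coordinate, and identify that subspace with a complex space.

Take $v_1,\dots,v_k$ to be $\boldsymbol b_3,\dots,\boldsymbol b_{D-1},\boldsymbol c_1,\dots,\boldsymbol c_{R-1}$. Take the remaining $v_l$ to be $\boldsymbol c_0$ and the $\boldsymbol a_d^r$. Each remaining vector occurs in exactly one term of (2.4); let $S_l$ index the vectors among $v_1,\dots,v_k$ in that term. Then $F=\Gamma\mathcal B$ has the required symmetry. For the functions $\phi$, use all $\langle\boldsymbol a_d^r,\boldsymbol b_d\rangle$ and all $\langle\boldsymbol c_r,\boldsymbol c_s\rangle$ with $1\le r<s<R$. Their characters are nontrivial.

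Where these inner products vanish, the terms of (2.4) are orthogonal. There $\|\mathcal B\|_F=1$ and $F\ne0$. No common zero exists, so Lemma 2 gives, for $R\ge2$,

$$\gamma\ge R\sum_dp_d-p_1-p_2-C\log^2p_D .$$

Apply the same argument to (2.3). The unit vectors are now the $\boldsymbol a_d^r$ with $d\ge3$, the remaining vectors are the $\boldsymbol a_2^r$, and the functions $\phi$ are $\langle\boldsymbol a_D^r,\boldsymbol a_D^s\rangle$ for $r<s$. For all $R\ge1$, this gives $\gamma\ge R\sum_dp_d-Rp_1-C\log^2p_D$. The two bounds prove part (b). ∎

### S.3 Proof of Theorem 3

Take a design satisfying Lemma 1(ii). Let $V$ be the set of unit vectors in $T(\mathcal C)$, and let $W=\sup_{v\in V}\langle\boldsymbol\varepsilon,v\rangle\ge0$. Every $(m-1)\times n$ matrix $\Gamma$ annihilates a vector of $V$. If $T$ is saturating, this holds because $m-1<n$. Otherwise, apply Lemma 1(i) to $\Gamma T$.

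For a standard Gaussian matrix $\Gamma$ and $\boldsymbol g\sim N(\boldsymbol 0,\boldsymbol I_{m-1})$, the inequality of Gordon (1988) states that

$$E\inf_{v\in V}\|\Gamma v\|_2\ge E\|\boldsymbol g\|_2-EW .$$

Hence $EW\ge E\|\boldsymbol g\|_2\ge\sqrt{m-2}$. Since $W$ is 1-Lipschitz in $\boldsymbol\varepsilon$, we have $W\ge\sqrt{m-2}-t$ with probability at least $1-e^{-t^2/2}$.

Shift $\boldsymbol\kappa$ by $\boldsymbol\kappa_0$ and rescale $\lambda$, so that the criterion is $\frac12\|\sigma\boldsymbol\varepsilon-\boldsymbol\eta\|_2^2+\lambda\,{\rm IV}$. Predictors in $T(\mathcal C)$ show that its infimum is at most $\frac12\sigma^2(\|\boldsymbol\varepsilon\|_2^2-W^2)$.

Consider a point within $\tau$ of the infimum, and put $\beta=\sigma\langle\boldsymbol\varepsilon,\boldsymbol\eta\rangle-\lambda\,{\rm IV}$. The preceding bound, and comparison with the same point scaled by $s>1$, give

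$$\beta-\tfrac12\|\boldsymbol\eta\|_2^2\ge\tfrac12\sigma^2W^2-\tau,\qquad \beta\le\tfrac12(s+1)\|\boldsymbol\eta\|_2^2+\frac{\tau}{s-1}.$$

Thus $s\|\boldsymbol\eta\|_2^2\ge\sigma^2W^2-2s\tau/(s-1)$. Let $\tau\to0$ and then $s\downarrow1$. ∎

### S.4 Proof of Lemma 2

Notation in this section is local, and constants depend only on $(k,J,b)$. Put $h=k+1$ and $w=2^h-1$. Suppose that there is no common zero. An integer $K=O(\log^2P)$ will be fixed in Step 4. We may assume that all $m_l\ge2K$ and, after padding $F$ with zeros, that $N=P-K$.

Steps 1 and 2 show that certain series coefficients are divisible by a high power of two. Steps 3 and 4 transfer this divisibility to a coefficient that is odd.

**Step 1: An Euler class relation.** Let $\mathbb W$ be the ring of Witt vectors of $\overline{\mathbb F}_2$, a complete discrete valuation ring with uniformizer 2. Let $E$ be Morava $E$-theory of height $h$ over $\overline{\mathbb F}_2$. This is a complex-oriented, even, 2-periodic cohomology theory with $E^0=\mathbb W[[u_1,\dots,u_{h-1}]]$. Its formal group is the universal deformation of one of height $h$. Write $[2](X)$ for its doubling series. We use two published facts.

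- **(F1)** We have $E^1(BG)=0$ and
$$B:=E^0(BG)=E^0[[x_0,\dots,x_k]]/([2](x_0),\dots,[2](x_k)).$$
The Euler class $x_\chi$ of a character $\chi=\prod_{i\in S}\epsilon_i$ is the formal group sum of the $x_i$ with $i\in S$ (Hopkins et al., 2000, Section 5).
- **(F2)** Let $\mathcal O=B/\mathfrak i$ be the largest quotient over which $\prod_\chi(X-x_\chi)$ divides $[2](X)$. Then $\mathcal O$ is a complete regular local ring of dimension $h$, with maximal ideal $(x_0,\dots,x_k)$ (Drinfeld, 1974, Proposition 4.3).

Put $\theta=\prod_{\chi\ne1}x_\chi$. The quotient of the two series in (F2) is a unit, because both have order $2^h$ over the residue field. Comparing coefficients of $X$ shows that 2 is a unit multiple of $\theta$ in $\mathcal O$.

Each $x_\chi$ is a root of $[2](X)$, and $x_\chi-x_{\chi'}$ is a unit multiple of $x_{\chi\chi'}$. Modulo the elements killed by powers of $\theta$, these differences are nonzerodivisors for $\chi\ne\chi'$. Successive division then gives the divisibility in (F2). Since $B$ is Noetherian, it follows that $\theta^{c_*}\mathfrak i=0$ for a constant $c_*$.

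The space $\mathbb X$ is a product of $h$ spheres of complex representations, with Euler classes

$$f_i=x_i^{m_i}\quad(1\le i\le k),\qquad f_h=\prod_{l>k}x_{\chi_l}^{m_l},\qquad\text{where }\chi_l=\epsilon_0\prod_{i\in S_l}\epsilon_i .$$

Modulo $x_1,\dots,x_k$, the class $f_h$ is a power of $x_0$. The $f_i$ therefore form a system of parameters, and hence a regular sequence, in $\mathcal O$.

Let $H_j$ be the $\mathbb Z/2$-graded $E$-cohomology of the Borel construction on the first $j$ spheres. Put $B_j=B/(f_1,\dots,f_j)$. We claim that the kernel and cokernel of $B_j\to H_j$ are killed by $\theta^{c_j}$, where $c_0=0$ and $c_j=3c_{j-1}+c_*$.

By regularity, the kernel of $f_j$ on $B_{j-1}$ is killed by $\theta^{c_*}$. By induction, its kernel on $H_{j-1}$ is killed by $\theta^{c_*+2c_{j-1}}$. Also, the kernel and cokernel of $B_j\to H_{j-1}/f_jH_{j-1}$ are killed by $\theta^{2c_{j-1}}$ and $\theta^{c_{j-1}}$, respectively. The claim follows from the Gysin sequence

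$$0\to H_{j-1}/f_jH_{j-1}\to H_j\to\ker(f_j|H_{j-1})\to0 .$$

Regard the $\phi_i$ as complex valued. Then $(F,\phi_1,\dots,\phi_b)$ is a nowhere vanishing section of a complex bundle, so its Euler class is zero. Thus $\theta^bx_0^N=0$ in $H_h$. With $c=b+c_h$, we obtain

$$2^cx_0^N\in(f_1,\dots,f_h)\mathcal O.\tag{S.2}$$

**Step 2: Divisibility of coefficients.** The ring $\mathbb S=\mathbb W[[x_0,\dots,x_k]]$ maps onto $\mathcal O$. Lift each $x_\chi$ to a series equal to $\sum_{i\in S}x_i$ plus terms of higher degree, lifting $x_i$ to itself. Put

$$\Theta=\prod_{\emptyset\ne S\subseteq\{0,\dots,k\}}\ \sum_{i\in S}x_i ,$$

which has degree $w$. Since 2 is a unit multiple of $\theta$, the kernel of $\mathbb S\to\mathcal O$ contains an element $2-\Delta$, where $\Delta$ equals $u\Theta$ plus terms of higher degree and $u\in\mathbb W^\times$. The ring $\mathbb S/(2-\Delta)$ is regular local of dimension $h$. It is thus a domain of the same dimension as its quotient $\mathcal O$, so it equals $\mathcal O$.

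Set $y_i=x_i/x_0$ and

$$\mathbb L=\mathbb W[[x_0,y_1,\dots,y_k]][1/(x_0y_1\cdots y_k)]\supset\mathbb S .$$

Write elements of $\mathbb L$ as series of Laurent monomials in $x$. Let $\pi$ retain the finitely many monomials whose $h$ exponents are all negative. Its kernel is an $\mathbb S$-module. Let $\nu(f)$ be the least 2-adic valuation of a coefficient of $\pi f$, with $\nu(f)=\infty$ if $\pi f=0$. Then $\nu(Qf)\ge\nu(f)$ for $Q\in\mathbb S$.

Define $L_l=x_l$ for $0\le l\le k$, and $L_l=x_0+\sum_{i\in S_l}x_i$ for $l>k$. These are units of $\mathbb L$, and each divides $\Theta$ as a polynomial. For $\mu\in\mathbb Z^{J+1}$, put $\Phi_\mu=\prod_{l=0}^JL_l^{\mu_l}$. Let $\mu^0=(N,-m_1,\dots,-m_J)$ and $\Phi=\Phi_{\mu^0}$. We shall prove that

$$\nu(\Theta^{2^h\tau}\Phi)\ge\tau-c\qquad\text{for all integers }\tau\ge0.\tag{S.3}$$

Lift (S.2) to $\mathbb S$ and divide by the product of the lifted classes $\tilde f_i$, which are units of $\mathbb L$. The term arising from $f_i$ with $i\le k$ has no negative power of $x_i$. The term arising from $f_h$ has no negative power of $x_0$. Hence $\tilde\Phi=x_0^N/\prod_i\tilde f_i$ satisfies $2^c\tilde\Phi\equiv(2-\Delta)\zeta$ modulo $\ker\pi$, for some $\zeta\in\mathbb L$. Telescoping gives

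$$\pi\zeta=\sum_{j\ge0}2^{c-j-1}\pi(\Delta^j\tilde\Phi).\tag{S.4}$$

The sum is finite, and the remainder vanishes, because $\Delta$ raises degrees.

Expand $\Delta^j\tilde\Phi$ about its lowest term $u^j\Theta^j\Phi$. Each correction raises the degree by at least one, and lowers the exponent of $\Theta$ or of one $L_l$ by one. Thus, for $s\le j$, the homogeneous part lying $s$ degrees above the lowest is a polynomial multiple of $\Theta^{j-s}\Phi$.

Put $g(\tau)=\nu(\Theta^{2^h\tau}\Phi)-\tau$ for $\tau\ge0$, and $g(\tau)=-\tau$ for $\tau<0$. If (S.3) fails, take the least $\tau$ with $g(\tau)<-c$, and let $j_0=2^h\tau$. Consider the part of (S.4) of degree $\deg\Phi+wj_0$. Only the indices $j=j_0-i$ with $i\ge0$ contribute. For them, $s=wi$ and $j-s=2^h(\tau-i)$. Their contributions have valuation at least

$$c-j_0-1+\tau+g(\tau-i),$$

with equality for $i=0$. The value for $i=0$ is negative and strictly smaller than all the others. This is impossible, since $\pi\zeta$ has coefficients in $\mathbb W$. So (S.3) holds.

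For a polynomial $Q\in\mathbb W[x]$, define

$$e(\mu;Q)=\min_{j\in\mathbb Z_{\ge0}^{J+1}}\{|j|+\nu(Q\Phi_{\mu-j})\},\qquad |j|=\sum_lj_l .$$

For $|j|\le\tau$, the series $\Theta^{2^h\tau}\Phi_{\mu^0-j}$ is a polynomial multiple of $\Theta^{2^h(\tau-|j|)}\Phi$. Therefore (S.3) gives

$$e(\mu^0;\Theta^{2^h\tau})\ge\tau-c.\tag{S.5}$$

**Step 3: Removing a polynomial factor.** Define

$$\delta(\mu)=\min\Big\{-\sum_{l=0}^J\mu_l,\ \min_{1\le l\le J}\sum_{l'\ne l}\mu_{l'}\Big\}.$$

This function is concave and 1-Lipschitz in the $\ell_1$ norm. If $\delta(\mu)>0$, then $\mu_l\le-2\delta(\mu)$ for $l\ge1$. It follows that

$$\Big|\sum_{l\in I}\mu_l\Big|\ge\delta(\mu)\quad\text{for every nonempty }I\subseteq\{0,\dots,J\}.\tag{S.6}$$

This plays the role of the nonresonance condition for hyperplane arrangements (Esnault et al., 1992).

*Claim.* There is a constant $C_1$ with the following property. Let $Q$ be homogeneous and nonzero modulo 2, let $r\ge1$ be an integer, and put $a=\max(\deg Q,r)$. If $\delta(\mu)\ge C_1a$ and $e(\mu;Q)\ge r$, then

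$$e(\mu;1)\ge r-h\ell,\qquad\text{where }\ell=\lfloor\log_2(2\|\mu\|_1)\rfloor .$$

To prove the claim, work in $\mathbb L/2^r\mathbb L$. Let $\mathcal M$ be the $\mathbb W[x]$-module generated by the elements $2^{|j|}\Phi_{\mu-j}$ with $|j|<r$. If each $L_l$ is replaced by a linear form congruent to it modulo 2, it remains a unit, and the binomial theorem shows that $\mathcal M$ is unchanged. Define the ideals

$$\mathfrak n_\rho=\{Q'\in\mathbb W[x]:2^{\rho\ell}Q'\mathcal M\subseteq\ker\pi\}.$$

They contain $2^r$. We know that $Q\in\mathfrak n_0$, and must show that $1\in\mathfrak n_h$.

The divided derivatives $\partial^{[\alpha]}x^\beta=\binom\beta\alpha x^{\beta-\alpha}$ act on $\mathbb L/2^r\mathbb L$, satisfy the Leibniz rule, and preserve $\ker\pi$. The same is true in any linear coordinates over $\mathbb W$. For an index set $I$, let $\Lambda_I=\prod_{l\notin I}L_l$, and let $U$ be any product of integer powers of the forms $L_l$ with $l\notin I$. Then

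$$\mathbb W[x]\,fU\Lambda_I^s\subseteq\ker\pi\quad\Longrightarrow\quad\mathbb W[x]\,(\partial^{[\alpha]}f)U\Lambda_I^{s+|\alpha|}\subseteq\ker\pi.\tag{S.7}$$

Indeed, apply $\partial^{[\alpha]}$ to $f\cdot Q'U\Lambda_I^{s+|\alpha|}$, for a polynomial $Q'$. The Leibniz term containing $\partial^{[\beta]}f$ is a polynomial multiple of $(\partial^{[\beta]}f)U\Lambda_I^{s+|\beta|}$. Induction on $|\alpha|$ handles all terms with $\beta\ne\alpha$.

Call $I$ a *flat* if it contains every $l$ for which $L_l$ lies, modulo 2, in the span of the forms indexed by $I$. Its rank is the dimension of that span. We prove by induction on $\rho$ that

$$\Lambda_I^{a_\rho}\in\mathfrak n_\rho\quad\text{for every flat }I\text{ of rank }\rho,\tag{S.8}$$

for integers $a_\rho$ with $a\le a_\rho=O(a)$. For $\rho=0$, use (S.7) with $I=\emptyset$, $f=2^{|j|}Q$, $U=\Phi_{\mu-j}$, and $s=0$. Choose $\alpha$ to be the exponent of a monomial of $Q$ with unit coefficient. This gives (S.8) with $a_0=a$.

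Now let $I$ have rank $\rho\ge1$. Choose forms $t_1,\dots,t_\rho$ indexed by $I$ that are independent modulo 2, and extend them to coordinates over $\mathbb W$. For each flat $I'\subset I$ of rank $\rho-1$, let $g_{I'}=\prod_{l\in I\setminus I'}L_l$.

At a point over $\overline{\mathbb F}_2$ where $t\ne0$, the forms indexed by $I$ that vanish have rank less than $\rho$. Their indices lie in some $I'$, and $g_{I'}$ is nonzero at that point. By the Nullstellensatz, a fixed power of the ideal $(t_1,\dots,t_\rho)$ lies in the ideal generated by 2 and the $g_{I'}$.

Raise this inclusion to a power of order $a_{\rho-1}$. Since $r\le a_{\rho-1}$ and $\Lambda_{I'}=g_{I'}\Lambda_I$, the induction hypothesis gives an integer $a'=O(a)$, which we take to be the same for all flats of rank $\rho$, such that

$$t^\alpha\Lambda_I^{a_{\rho-1}}\in\mathfrak n_{\rho-1}\qquad\text{whenever }|\alpha|=a'.$$

Replace each $L_l$ with $l\in I$ by an integer combination of the $t_i$ congruent to it modulo 2. Each resulting generator of $\mathcal M$ has the form $2^{|j|}\Psi U$, where $\Psi$ depends only on $t$ and is homogeneous of degree $d=\sum_{l\in I}(\mu_l-j_l)$. We have

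$$\sum_{|\alpha|=a'}\partial_t^{[\alpha]}(t^\alpha\Psi)=\binom{d+\rho+a'-1}{a'}\Psi.\tag{S.9}$$

To see this, note that $\partial_t^{[\alpha]}t^\alpha=\prod_i\binom{t_i\partial_i+\alpha_i}{\alpha_i}$ as operators over $\mathbb Q$. Vandermonde's identity and Euler's identity give (S.9) in $\mathbb Z[t]$ with the relevant forms inverted. It therefore also holds modulo $2^r$.

Choose $C_1$ so large that $\delta(\mu)>r+h+a'$ at every rank. By (S.6), the coefficient in (S.9) is then, up to sign, a nonzero ordinary binomial coefficient with upper entry at most $2\|\mu\|_1$. By Kummer's theorem on carries, its 2-adic valuation is at most $\ell$.

Apply (S.7) with $f=2^{(\rho-1)\ell+|j|}t^\alpha\Psi$ and $s=a_{\rho-1}$, and sum over $|\alpha|=a'$. By (S.9), this proves (S.8) with $a_\rho=a_{\rho-1}+a'$. The flat of rank $h$ contains all indices, so its $\Lambda_I$ equals one. The claim follows.

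**Step 4: An odd coefficient.** Choose a power of two $Z$ with $P\le Z<2P$. For each $i\in\{1,\dots,k\}$, choose $l(i)>k$ with $i\in S_{l(i)}$. Define

$$\mu_i^*=-2^iZ-1\quad(1\le i\le k),\qquad \mu_l^*=\sum_{i:\,l(i)=l}2^iZ-2^{k+1}Z\quad(l>k),$$

and choose $\mu_0^*$ so that $\sum_l\mu_l^*=-Z$. Then $\mu_l^*\le-2Z$ for $l\ge1$, so $\delta(\mu^*)=Z$. Also $\|\mu^*\|_1=O(P)$.

The coefficient of $x_0^{k-Z}x_1^{-1}\cdots x_k^{-1}$ in $\Phi_{\mu^*}$ is the coefficient of $\prod_iy_i^{2^iZ}$ in $\prod_{l>k}(1+\sum_{i\in S_l}y_i)^{\mu_l^*}$. Modulo 2 and the powers $y_i^{2^{k+1}Z}$, the latter series equals

$$\prod_{i=1}^k\Big(1+\sum_{i'\in S_{l(i)}}y_{i'}^{2^iZ}\Big).$$

By uniqueness of binary expansion, the coefficient is odd. Since $Z>k$, the monomial is retained by $\pi$, and so

$$e(\mu^*;1)=0.\tag{S.10}$$

Consider the segment $\mu(s)=(1-s)\mu^0+s\mu^*$. We have $\delta(\mu^0)=K$, so concavity gives $\delta(\mu(s))\ge\max(K,sP)$. The segment lies in an $\ell_1$ ball of radius $O(P)$. For a small constant $\eta>0$, define

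$$s_0=0,\qquad s_{i+1}=\min\{1,\ s_i+\eta\max(K/P,s_i)\}.$$

This sequence reaches one in $O(\log P)$ steps, uniformly in $K\ge1$. Round $\mu(s_i)$ to an integer vector $\mu^i$. If $\eta$ is small enough and $K$ exceeds a constant, then

$$\delta(\mu^{i+1})\ge\max\{K/2,\ C_1\|\mu^{i+1}-\mu^i\|_1\}.$$

The polynomial $Q_i=\prod_lL_l^{\max(\mu_l^i-\mu_l^{i+1},0)}$ is homogeneous and nonzero modulo 2. Its degree is at most $\|\mu^{i+1}-\mu^i\|_1$, and $e(\mu^{i+1};Q_i)\ge e(\mu^i;1)$.

We apply the claim once at $\mu^0$ and once at each later point. Each application loses $O(\log P)$. The total loss is therefore less than an integer $r_0=O(\log^2P)$ that can be chosen independently of $K$.

Set $\tau=r_0+c$, and take $K$ to be a sufficiently large constant multiple of $\tau$. In particular, $K\ge2C_1w2^h\tau$. By (S.5), the claim applies at $\mu^0$ with $Q=\Theta^{2^h\tau}$ and $r=r_0$. It then applies at each $\mu^{i+1}$, with $Q=Q_i$ and the lower bound $r\le r_0$ obtained at the preceding point. At the end, $e(\mu^*;1)\ge1$. This contradicts (S.10). ∎

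## References

Albert, A. and J. A. Anderson (1984). On the existence of maximum likelihood estimates in logistic regression models. *Biometrika 71*, 1–10.

Astey, L. (1980). Geometric dimension of bundles over real projective spaces. *Quarterly Journal of Mathematics 31*, 139–155.

Bai, Y., T. Li, and Y. Sui (in press). Generalized tensor regression with internal variation regularization. *Statistica Sinica*. doi:10.5705/ss.202024.0281.

Bochnak, J., M. Coste, and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

Candès, E. J. and P. Sur (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *The Annals of Statistics 48*, 27–42.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers 14*, 326–334.

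Davis, D. M. (1984). A strong non-immersion theorem for real projective spaces. *Annals of Mathematics 120*, 517–528.

de Silva, V. and L.-H. Lim (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM Journal on Matrix Analysis and Applications 30*, 1084–1127.

Drinfeld, V. G. (1974). Elliptic modules. *Mathematics of the USSR-Sbornik 23*, 561–592.

Esnault, H., V. Schechtman, and E. Viehweg (1992). Cohomology of local systems on the complement of hyperplanes. *Inventiones Mathematicae 109*, 557–561.

Feng, L., X. Bi, and H. Zhang (2021). Brain regions identified as being associated with verbal reasoning through the use of imaging regression via internal variation. *Journal of the American Statistical Association 116*, 144–158.

Ginsburg, M. (1963). Some immersions of projective space in Euclidean space. *Topology 2*, 69–71.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, pp. 84–106. Springer.

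Hopf, H. (1941). Ein topologischer Beitrag zur reellen Algebra. *Commentarii Mathematici Helvetici 13*, 219–239.

Hopkins, M. J., N. J. Kuhn, and D. C. Ravenel (2000). Generalized group characters and complex oriented cohomology theories. *Journal of the American Mathematical Society 13*, 553–594.

James, I. M. (1963). On the immersion problem for real projective spaces. *Bulletin of the American Mathematical Society 69*, 231–238.

Ortelli, F. and S. van de Geer (2021). Tensor denoising with trend filtering. *Mathematical Statistics and Learning 4*, 87–142.

Strassen, V. (1987). Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik 375/376*, 406–443.

Wang, Y. and Z. Xu (2019). Generalized phase retrieval: measurement number, matrix recovery and beyond. *Applied and Computational Harmonic Analysis 47*, 423–446.

Xu, Z. (2018). The minimal measurement number for low-rank matrix recovery. *Applied and Computational Harmonic Analysis 44*, 497–508.

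Zhou, H., L. Li, and H. Zhu (2013). Tensor regression with applications in neuroimaging data analysis. *Journal of the American Statistical Association 108*, 540–552.

Zhou, Y., R. K. W. Wong, and K. He (2021). CP degeneracy in tensor regression. *IEEE Access 9*, 7775–7788.
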